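# Comparison of the Queue Length Tails of Discriminatory Processor Sharing Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a Discriminatory Processor Sharing queue are usually compared through the expected sojourn time. We ask how they affect the probability of a long queue. We consider a stable system with Poisson arrivals and any number of classes, whose job sizes are exponential with rates $\mu_1\ge\dots\ge\mu_M$, not all equal. Suppose that the weights satisfy $\mu_1g_1\ge\dots\ge\mu_Mg_M$, as all nonincreasing weights do. We prove that moving the weight ratios towards the $c\mu$-rule strictly increases the exponential decay rate of the total queue length, and of the loss probability of a large buffer. The means need not be far apart. We find the limiting decay rate explicitly. A three-class example shows that the condition on the weights cannot be dropped.

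**Key-words:** Discriminatory Processor Sharing, exponential job sizes, queue length tail, monotonicity.

## 1 Introduction

Discriminatory Processor Sharing (DPS) goes back to Kleinrock [9]. One server is divided among the jobs of $M$ classes, and each job receives a share proportional to the weight $g_k>0$ of its class. Equal weights give ordinary Processor Sharing (PS). The model describes weighted round-robin schedulers and flows competing for a link; see the survey [2].

Work on the choice of weights has concentrated on mean values. A server with limited memory, however, is dimensioned by the probability that many jobs are present at once. Weights that are good on average need not make this event rarer, since favouring one class lets the others accumulate.

We recall what is known. Fayolle, Mitrani and Iasnogorodski [6] found linear equations for the expected sojourn times when job sizes are exponential. Rege and Sengupta [11] obtained the queue length moments and a heavy-traffic limit. For fixed weights, Egorova, Mandjes and Zwart [5] studied sojourn time tails, and Abramov [1] studied asymptotics of the joint stationary probabilities.

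Kim and Kim [8] proved that DPS has no larger expected sojourn time than PS if classes with shorter jobs have larger weights. They conjectured that it keeps decreasing as the weights approach the $c\mu$-rule, which gives strict priority to the class with the shortest mean. Osipova [10] proved this when consecutive means are far apart. Verloop, Ayesta and Borst [13] treated two classes by a sample path method. Verloop, Ayesta and Núñez-Queija [14] obtained the comparison for any number of classes in the heavy-traffic limit. We know of no comparison of the tails of the total queue length at a fixed load.

Here we show that the order on weights used in [10] also orders the decay rates of the queue length, at every load below one and with no separation of the means. We assume that $\mu_kg_k$ is ordered like $\mu_k$, which is weaker than the ordering of weights assumed in [8, 10]. The proof starts from the known time change that turns processor sharing into a branching process; see Grishechkin [7]. This identifies the decay rate with the initial value of one solution of a system of differential equations. The main new step is a sign property of that solution.

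Section 2 states the problem. Section 3 contains the theorem, its extension to finite buffers, the limiting rate and the counterexample. Section 4 gives numerical values and Section 5 concludes. Two proofs are left to the Appendix.

## 2 Previous results and problem formulation

Class $k$ has Poisson arrivals of rate $\lambda_k>0$ and exponential job sizes with mean $1/\mu_k$, all independent. The classes are numbered so that $\mu_1\ge\dots\ge\mu_M$. We put $\lambda=\sum_k\lambda_k$ and $\rho_k=\lambda_k/\mu_k$, and assume $\rho=\sum_k\rho_k<1$. In state $\mathbf n=(n_1,\dots,n_M)\ne0$, class $k$ departures occur at rate $\mu_kg_kn_k/(g\cdot\mathbf n)$. We write $|\mathbf n|=\sum_kn_k$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise.

Define the sets of positive weight vectors
$$G=\{g:\ g_1\ge\dots\ge g_M\},\qquad \tilde G=\{g:\ \mu_1g_1\ge\dots\ge\mu_Mg_M\}.$$
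Then $G\subset\tilde G$. As in [10], a vector $\alpha$ is closer to the $c\mu$-rule than $\beta$ if
$$\frac{\alpha_{k+1}}{\alpha_k}\le\frac{\beta_{k+1}}{\beta_k},\qquad k=1,\dots,M-1.\tag{1}$$
The theorem of [10] says that the expected sojourn time under $\alpha$ is at most that under $\beta$, provided that $\alpha,\beta\in G$ satisfy (1) and
$$\mu_{k+1}/\mu_k\le1-\rho,\qquad k=1,\dots,M-1.\tag{2}$$

Let $N^{(g)}$ be the stationary total number of jobs under the weights $g$. Lemma 5 below shows that there is a number $\zeta(g)\in(1,\infty)$ with
$$\lim_{n\to\infty}P(N^{(g)}=n)^{1/n}=\lim_{n\to\infty}P(N^{(g)}\ge n)^{1/n}=\frac1{\zeta(g)}.\tag{3}$$
The decay rate is $\log\zeta(g)$, so a larger $\zeta$ means a lighter tail. Under PS we have $P(N\ge n)=\rho^n$ and $\zeta=1/\rho$. Our problem is to decide whether (1) implies $\zeta(\alpha)\ge\zeta(\beta)$. If all the $\mu_k$ are equal, the total number of jobs is an M/M/1 queue and the weights play no role.

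## 3 Queue length tail monotonicity

**Theorem 1.** *Let $\mu_1>\mu_M$ and $\beta\in\tilde G$. If $\alpha$ satisfies (1) and is not a multiple of $\beta$, then*
$$\zeta(\alpha)>\zeta(\beta).$$
*Consequently $P(N^{(\alpha)}\ge n)/P(N^{(\beta)}\ge n)$ tends to zero exponentially fast as $n\to\infty$.*

**Remark 2.** Restriction (2) is not assumed. Taking $\beta=\mathbf 1$ gives $\zeta(g)>1/\rho$ for every nonconstant $g\in G$. This is the counterpart for tails of the comparison with PS in [8].

**Remark 3.** For $\beta\in G$ the theorem also covers hyperexponential job sizes, provided that every rate of class $k$ is at least every rate of class $k+1$ and the rates are not all equal. One splits each class into exponential classes with a common weight.

The proof needs some notation and four lemmas. On $[1,\infty)^M$ consider the system
$$\phi_k'=g_k\big[\mu_k(1-\phi_k)+\phi_k\psi\big],\qquad \psi=\sum_j\lambda_j(\phi_j-1).\tag{4}$$
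Put $w_k=\mu_k(1-1/\phi_k)\in[0,\mu_k)$. An expression of this form serves as a priority index for exponential costs in [3]. From (4),
$$\phi_k'=g_k\phi_k(\psi-w_k),\qquad w_k'=g_k(\mu_k-w_k)(\psi-w_k).\tag{5}$$
The Jacobian matrix of (4) is
$$J_{kj}(\phi)=g_k\phi_k\lambda_j-g_k(\mu_k-\psi)\delta_{kj}.\tag{6}$$
Its off-diagonal entries are positive. For such systems Kamke's comparison theorem [12] says that solutions which start ordered stay ordered, and that a subsolution which starts below a solution stays below it. Since $\mathbf 1$ is an equilibrium, solutions stay in $[1,\infty)^M$.

At an equilibrium every $w_k$ equals $\psi$. Hence there is exactly one equilibrium besides $\mathbf 1$, namely
$$\phi_k^*=\frac{\mu_k}{\mu_k-\gamma},\qquad\text{where }\gamma\in(0,\mu_M)\text{ solves }\sum_k\frac{\lambda_k}{\mu_k-\gamma}=1.$$
It does not depend on the weights.

**Lemma 4.** *Let $g$ be any positive vector.*

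*(a) Every solution of (4) converges exponentially to $\mathbf 1$, converges to $\phi^*$, or explodes in finite time. The first and third behaviours persist under small changes of the initial point and the parameters.*

*(b) The matrix $J(\phi^*)$ has $M-1$ negative eigenvalues and one positive eigenvalue $\nu$, which has a positive left eigenvector $\ell$. Two distinct ordered solutions cannot both converge to $\phi^*$. In particular, a solution that gets strictly below $\phi^*$ converges to $\mathbf 1$.*

*(c) There is $z^*\in(1,\infty)$ such that the solution from $z\mathbf 1$ converges to $\mathbf 1$ for $1\le z<z^*$, converges to $\phi^*$ for $z=z^*$, and explodes for $z>z^*$.*

*Proof.* (a) The function $A=\sum_k\rho_k(\phi_k-1)/g_k$ satisfies
$$A'=\psi\Big(\sum_k\rho_k(\phi_k-1)-(1-\rho)\Big).$$
Both $\psi$ and $\sum_k\rho_k(\phi_k-1)$ lie between positive multiples of $A$. So $A'\le-cA$ for small $A$ and $A'\ge cA^2$ for large $A$, where $c>0$ and the two ranges are locally uniform in the parameters. This proves that convergence to $\mathbf 1$ is exponential, that unbounded solutions explode, and that both behaviours persist.

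Next, $V=\frac12\psi^2-\sum_k\lambda_k\mu_k(\phi_k-\log\phi_k)$ satisfies
$$V'=\sum_k\lambda_kg_k\phi_k(\psi-w_k)^2,$$
which is positive except at the two equilibria. By LaSalle's invariance principle, a bounded solution converges to one of them.

(b) The matrix $J(\phi^*)$ is diagonally similar to $-\mathrm{diag}(g_k(\mu_k-\gamma))+bb^T$, where $b_k=(g_k\phi_k^*\lambda_k)^{1/2}$. Its eigenvalues are therefore real, and at least $M-1$ of them are negative. Since
$$\sum_k\frac{\lambda_k\phi_k^*}{\mu_k-\gamma}>1,\tag{7}$$
there is $\nu>0$ with $\sum_kg_k\phi_k^*\lambda_k/(\nu+g_k(\mu_k-\gamma))=1$. The vector $\ell_k=\lambda_k/(\nu+g_k(\mu_k-\gamma))$ then satisfies $\ell J(\phi^*)=\nu\ell$.

If $\tilde J(t)\to J(\phi^*)$, then $\ell\tilde J(t)\ge\frac\nu2\ell$ for large $t$. Hence
$$\xi'=\tilde J(t)\xi,\quad \xi(t)\ge0,\quad\xi\not\equiv0\qquad\Longrightarrow\qquad\ell\cdot\xi(t)\to\infty.\tag{8}$$
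The difference of two distinct ordered solutions converging to $\phi^*$ would satisfy the hypotheses of (8) and yet tend to zero. The last assertion follows by comparison with the constant solution $\phi^*$.

(c) The values $z\ge1$ giving convergence to $\mathbf 1$ form a nonempty initial interval. Those giving explosion form a nonempty final interval. Both are open in $[1,\infty)$, so at least one value lies in neither. By (a) and (b) there is exactly one. ∎

We call the solution from $z^*\mathbf 1$ the *critical solution*. Let $r_n$ be the probability that the number of jobs reaches $n$ during a busy period.

**Lemma 5.** *For every positive $g$, the limits (3) exist and $\zeta(g)=z^*$. Moreover $r_n^{1/n}\to1/\zeta(g)$.*

*Proof.* Multiply all transition rates out of each state $\mathbf n$ by $g\cdot\mathbf n$. The resulting process $X(t)$ is a branching process. An individual of class $k$ dies at rate $g_k\mu_k$ and gives birth to class $j$ at rate $g_k\lambda_j$. Until absorption at $0$, the process $X$ has the same jump chain as the queue. Write $P_k$ and $E_k$ when $X$ starts from one individual of class $k$.

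Busy periods that begin with class $k$ occur at rate $(1-\rho)\lambda_k$. So the stationary distribution of the queue is
$$\pi(\mathbf n)=(1-\rho)(g\cdot\mathbf n)\sum_k\lambda_k\int_0^\infty P_k(X(t)=\mathbf n)\,dt,\qquad\mathbf n\ne0.$$
For $z\ge1$ let $\chi_k(t)=E_kz^{|X(t)|}\in[1,\infty]$. Then
$$\sum_{\mathbf n\ne0}\pi(\mathbf n)\frac{z^{|\mathbf n|}-1}{g\cdot\mathbf n}=(1-\rho)\int_0^\infty\sum_k\lambda_k(\chi_k(t)-1)\,dt.\tag{9}$$

The process $X$ has linear rates and does not explode. Conditioning on the first event and iterating shows that $\chi$ is the minimal nonnegative solution of
$$\chi_k(t)=ze^{-q_kt}+\int_0^te^{-q_k(t-s)}g_k\Big[\mu_k+\chi_k(s)\sum_j\lambda_j\chi_j(s)\Big]ds,\qquad q_k=g_k(\mu_k+\lambda).\tag{10}$$
This is the integral form of (4) with initial point $z\mathbf 1$. While the solution $\phi$ of (4) exists, minimality gives $\chi\le\phi$, and uniqueness of locally bounded solutions then gives $\chi=\phi$.

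If $z<z^*$, the right side of (9) is finite by Lemma 4. Hence
$$\limsup_nP(N^{(g)}=n)^{1/n}\le1/z^*.$$

Now let $z'>z>z^*$, and let $\tau$ be the explosion time of the solution from $z\mathbf 1$. Since $(\log\phi_k)'\le g_k\psi$, we have $\int_0^\tau\psi=\infty$, and (10) gives $\chi_1(\tau)=\infty$. So $P_1(|X(\tau)|=m)\ge(z')^{-m}$ for infinitely many $m$.

Put $c=\lambda_1/(\lambda+\mu_1)$. With probability at least $c^i$, the first $i$ events of a busy period are class 1 arrivals. The $i$ families of these jobs evolve independently in $X$. So $r_{im}\ge c^i(z')^{-im}$ for every $i$ and every such $m$. As $r_n$ is nonincreasing, $\liminf r_n^{1/n}\ge c^{1/m}/z'$. Letting $m\to\infty$ and $z'\downarrow z^*$ gives $\liminf r_n^{1/n}\ge1/z^*$.

Each visit of the queue to level $n$ has mean length at least $1/(\lambda+\mu_1)$. Therefore
$$P(N^{(g)}=n)\ge\frac{\lambda(1-\rho)}{\lambda+\mu_1}\,r_n.$$
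This proves the limits for $r_n$ and for $P(N^{(g)}=n)$. The limit for $P(N^{(g)}\ge n)$ follows by summation, because $z^*>1$. ∎

From now on $v=\phi'$ denotes the velocity of the critical solution. The next lemma reduces the theorem to the sign property
$$v_k(t)>0\ \Longrightarrow\ v_l(t)>0\qquad\text{for all }k<l.\tag{11}$$
Its proof uses the adjoint equation, as in Melnikov's method [4].

**Lemma 6.** *Let $\mu_1>\mu_M$. Let $h_1\ge\dots\ge h_M$ with $h_1>h_M$, and put $g_k(s)=g_ke^{sh_k}$. Then $\zeta(g(s))$ is differentiable at $s=0$. Its derivative is positive if the critical solution for $g$ satisfies (11) at every $t\ge0$.*

*Proof.* By Lemma 4(b), $\phi^*$ is a hyperbolic equilibrium with one unstable direction for every $s$. The stable manifold theorem with a parameter [4] gives a $C^1$ function $H(x,s)$ near $(\phi^*,0)$ with the following properties:

- Solutions for the weights $g(s)$ that start in $\{H(\cdot,s)=0\}$ converge to $\phi^*$.
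- Every such solution that converges to $\phi^*$, from any initial point, eventually stays in this set.
- $\nabla_xH(\phi^*,0)=\ell$.

Since $H(\phi^*,s)=0$ for all small $s$, we also have $\partial_sH(\phi^*,0)=0$.

Let $\phi$ be the critical solution for $s=0$. Take $T$ so large that $H(\phi(t),0)=0$ and $\nabla_xH(\phi(t),0)>0$ for $t\ge T$. Let the row vector $p=p^{(T)}$ solve
$$p'=-pJ(\phi(t)),\qquad p(T)=\nabla_xH(\phi(T),0).$$
By (6), the fundamental matrix of $\xi'=J(\phi(t))\xi$ over an interval of positive length has positive entries. So $p>0$ on $[0,T]$. Since $v'=Jv$, the product $p\cdot v$ is constant. At time $T$ it is the derivative of $H(\phi(t),0)$, and thus
$$p(t)\cdot v(t)=0,\qquad0\le t\le T.\tag{12}$$
We have $v_k(0)=g_k(\zeta-1)(\lambda\zeta-\mu_k)$. This vector is nonzero because $\mu_1>\mu_M$. By (12) it has entries of both signs, so
$$v_1(0)<0<v_M(0).\tag{13}$$

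Let $\phi(t;z,s)$ be the solution from $z\mathbf 1$ for the weights $g(s)$. The derivative of $H(\phi(T;z,s),s)$ in $z$ at $(\zeta(g),0)$ is $p(0)\cdot\mathbf 1>0$. By the implicit function theorem this function vanishes along a $C^1$ curve $z(s)$. Lemmas 4(c) and 5 identify $z(s)$ with $\zeta(g(s))$.

The vector $\eta=\partial_s\phi$ solves $\eta'=J\eta+(h_kv_k)_k$ with $\eta(0)=0$. Hence the derivative $\dot\zeta$ at $s=0$ satisfies
$$\dot\zeta\;p(0)\cdot\mathbf 1=\int_0^TQ(t)\,dt-\partial_sH(\phi(T),0),\qquad Q=-\sum_kh_kp_kv_k.\tag{14}$$

Now assume (11), and put $S_r=\sum_{k\le r}p_kv_k$. By (12) and summation by parts,
$$Q=-\sum_{r<M}(h_r-h_{r+1})S_r.$$
Let $r<M$. If $v_r\le0$, then (11) gives $S_r\le p_1v_1\le0$. If $v_r>0$, then $S_r=-\sum_{k>r}p_kv_k\le-p_Mv_M\le0$. Thus $Q\ge0$, and
$$Q(0)\ge(h_1-h_M)\min\{-p_1(0)v_1(0),\ p_M(0)v_M(0)\}.\tag{15}$$

It remains to let $T\to\infty$. If $\xi'=J\xi$ and $\xi(0)=\mathbf 1$, then $p(0)\cdot\mathbf 1=p(T)\cdot\xi(T)$, which tends to infinity by (8). Along a subsequence, $p^{(T)}/(p^{(T)}(0)\cdot\mathbf 1)$ converges uniformly on $[0,1]$ to a nonzero nonnegative solution $\bar p$ of the adjoint equation. Positivity of the fundamental matrix gives $\bar p(0)>0$.

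Let $\bar Q$ be formed from $\bar p$ as $Q$ is from $p$. Dividing (14) by $p(0)\cdot\mathbf 1$ and using $Q\ge0$, we obtain $\dot\zeta\ge\int_0^1\bar Q\,dt$. The function $\bar Q$ is continuous and nonnegative, and $\bar Q(0)>0$ by (13) and (15). Hence $\dot\zeta>0$. ∎

**Lemma 7.** *If $g\in\tilde G$, the critical solution satisfies (11) at every $t\ge0$.*

*Proof.* See Section 6.1. ∎

*Proof of Theorem 1.* Put $h_k=\log(\alpha_k/\beta_k)$. By (1) this sequence is nonincreasing, and it is not constant. The path $g_k(s)=\beta_ke^{sh_k}$, $0\le s\le1$, joins $\beta$ to $\alpha$. It stays in $\tilde G$, because $\mu_k\beta_k$ and $e^{sh_k}$ are both nonincreasing in $k$. By Lemmas 6 and 7, $\zeta(g(s))$ has a positive derivative at every point of the path. So $\zeta(\alpha)>\zeta(\beta)$, and the last assertion follows from (3). ∎

**Remark 8.** For $M=2$ the assumption $\beta\in\tilde G$ can be omitted. Relations (12) and (13) were derived without (11), and $v$ never vanishes. So $v_1$ and $v_2$ have opposite signs at all times, and by continuity $v_1<0<v_2$ throughout.

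The comparison extends to a system that rejects arrivals when $n$ jobs are present. Let $L_n^{(g)}$ be its stationary loss probability.

**Proposition 9.** *For every positive $g$ we have $(L_n^{(g)})^{1/n}\to1/\zeta(g)$. Under the assumptions of Theorem 1, $L_n^{(\alpha)}/L_n^{(\beta)}\to0$ exponentially fast.*

*Proof.* As arrivals are Poisson, $L_n^{(g)}$ is the fraction of time during which the system is full. Busy periods begin at a rate between $\lambda(1-\rho)$ and $\lambda$, and each fills the buffer with probability $r_n$. Given that it does, the mean time spent full is at least $1/(\lambda+\mu_1)$. It is at most the mean remaining busy period, which is at most $n/(\mu_M(1-\rho))$. Lemma 5 completes the proof. ∎

We next find how much can be gained. For each $k$ define $\gamma_k\in(0,\mu_k)$ and $\zeta_k$ by
$$\sum_j\frac{\lambda_j}{\max(\mu_j,\mu_k)-\gamma_k}=1,\qquad\zeta_k=\frac{\mu_k}{\mu_k-\gamma_k},\qquad\zeta^{opt}=\min_k\zeta_k.\tag{16}$$
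Note that $\gamma_M=\gamma$.

**Proposition 10.** *(a) Under every work-conserving policy whose service shares are a function of the state $\mathbf n$, the stationary number of jobs satisfies $E(\zeta^{opt})^N=\infty$. In particular $\zeta(g)\le\zeta^{opt}$ for every $g$.*

*(b) $\zeta(g)\to\zeta^{opt}$ as $\max_kg_{k+1}/g_k\to0$.*

*Proof.* (a) Fix $k$, and put $m_j=\max(\mu_j,\mu_k)$ and $y_j=m_j/(m_j-\gamma_k)$. Then
$$1<y_j\le\zeta_k,\qquad\sum_j\lambda_j(y_j-1)=\gamma_k,\qquad\mu_j(1-1/y_j)\le\gamma_k.$$
Let $s_j(\mathbf n)$ be the shares. The generator maps $f(\mathbf n)=\prod_jy_j^{n_j}$ to
$$f(\mathbf n)\Big[\gamma_k-\sum_js_j(\mathbf n)\mu_j(1-1/y_j)\Big].$$
This function is nonnegative, and it is positive at $\mathbf n=0$, a state of probability $1-\rho$. If $E\zeta_k^N$ were finite, then $f$ would be integrable. The rates being bounded, the displayed function would then have stationary mean zero, which is impossible.

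(b) Fix $1<z<z'<\zeta^{opt}$ and put $\theta_k=\mu_k(1-1/z')$. Then $\theta_1\ge\dots\ge\theta_M>0$ and $\theta_k<\gamma_k$. Let $\Psi(\theta)$ be the value of $\psi$ at the point where $w_j=\min(\theta,\theta_j)$ for all $j$. By (16),
$$\Psi(\theta_k)=\theta_k\sum_j\frac{\lambda_j}{\max(\mu_j,\mu_k)-\theta_k}<\theta_k.$$
The function $\Psi$ is convex on each interval $[\theta_{k+1},\theta_k]$. So there is $\delta>0$, independent of $g$, with $\Psi(\theta)\le\theta-\delta$ on $[\theta_M,\theta_1]$.

Put $c=\delta\mu_M/(2z')$ and suppose that $\varepsilon=\max_kg_{k+1}/g_k\le1$. Let $\theta(t)$ decrease from $\theta_1$ to $\theta_M$, with speed $cg_k$ between $\theta_k$ and $\theta_{k+1}$. It reaches $\theta_j$ at a time $t_j\le\varepsilon\mu_1/(cg_j)$. We claim that, for small $\varepsilon$, the solution from $z\mathbf 1$ satisfies
$$w_j(t)<\min(\theta(t),\theta_j)\qquad\text{for all }j\text{ and }0\le t\le t_M.$$
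This holds at $t=0$. Suppose that equality first occurs at time $t$, for the index $j$. Up to that time $\psi\le\theta(\cdot)-\delta\le\mu_1$. There are two cases.

- If $t\le t_j$, then (5) gives $w_j'\le g_j\mu_1^2$ on $[0,t]$. So $w_j(t)\le\mu_j(1-1/z)+\varepsilon\mu_1^3/c$, which is less than $\theta_j$ for small $\varepsilon$.
- If $t>t_j$, then $w_j(t)=\theta(t)$, and (5) gives $w_j'(t)\le-g_j\mu_j\delta/z'\le-2cg_j$. The left derivative of $\theta$ at $t$ is at least $-cg_j$. So $w_j$ cannot reach $\theta$ from below.

This proves the claim. At time $t_M$ every $w_j$ is less than $\theta_M<\gamma$, that is, $\phi<\phi^*$. By Lemmas 4 and 5, $\zeta(g)>z$ for all small $\varepsilon$. Together with (a), this proves (b). ∎

Finally, with three classes the condition $\beta\in\tilde G$ cannot be dropped. Outside $\tilde G$, doubling the weight of the class with the shortest jobs can make long queues exponentially more likely.

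**Proposition 11.** *Let $(\lambda_1,\lambda_2,\lambda_3)=(\frac13,\frac76,\frac14)$ and $(\mu_1,\mu_2,\mu_3)=(3,3,2)$, so that $\rho=\frac58$. The vectors $\alpha=(2,\varepsilon,1)$ and $\beta=(1,\varepsilon,1)$ satisfy (1), but $\zeta(\alpha)<\zeta(\beta)$ for all small $\varepsilon>0$. For each such $\varepsilon$, the inequality persists when $\mu_1$ is increased slightly.*

*Proof.* See Section 6.2. ∎

## 4 Numerical results

Consider three classes and the weights $g_k=x^{-k}$, $x\ge1$, used in [10]. By Theorem 1 and Proposition 10, $\zeta$ increases strictly with $x$, from $1/\rho$ at $x=1$ to $\zeta^{opt}$ as $x\to\infty$. The table gives rounded values from (16), with $\zeta^{opt}$ in bold. The first two rows are the systems of [10].

| $\lambda_1,\lambda_2,\lambda_3$ | $\mu_1,\mu_2,\mu_3$ | $1/\rho$ | $\zeta_1$ | $\zeta_2$ | $\zeta_3$ |
|---|---|---|---|---|---|
| 1, 1, 1 | 160, 14, 1.2 | 1.098 | 53.33 | 6.953 | **1.106** |
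| 1, 1, 1 | 3.5, 3.2, 3.1 | 1.086 | 1.167 | 1.101 | **1.091** |
| 5000, 25, 0.125 | 10000, 100, 1 | 1.143 | 1.990 | **1.980** | 1.990 |

The second system violates (2), and Theorem 1 still applies to it. In the third system short jobs carry most of the load, and the gain is large. By Proposition 9, the buffer needed for a loss probability $\delta$ is asymptotic to $\log(1/\delta)/\log\zeta$ as $\delta\to0$. For large $x$ the third system therefore needs about one fifth of the buffer required under PS.

## 5 Conclusion

For Poisson arrivals and exponential job sizes whose means are not all equal, moving weights in $\tilde G$ towards the $c\mu$-rule strictly improves the decay rate of the queue length and of the loss probability. This holds for any number of classes and any load below one. In the limit, DPS attains the best rate available to a state-dependent work-conserving policy. Outside $\tilde G$ the comparison remains true for two classes and can fail for three.

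The inequality $P(N^{(\alpha)}\ge n)\le P(N^{(\beta)}\ge n)$ has been proved here only for sufficiently large $n$. We do not know whether it holds for every $n$ when $\beta\in G$.

## 6 Appendix

### 6.1 Proof of Lemma 7

Let $g\in\tilde G$ and let $\phi$ be the critical solution. The assumption on $g$ is used only through the inequality
$$g_k(\mu_k-\theta)\ge g_l(\mu_l-\theta)\qquad\text{for }k<l,\quad0\le\theta\le\mu_k.\tag{17}$$
It holds because $g_k\mu_k(1-\theta/\mu_k)\ge g_l\mu_l(1-\theta/\mu_k)\ge g_l\mu_l(1-\theta/\mu_l)$.

Differentiating (4) gives $v_k'=-g_k(\mu_k-\psi)v_k+g_k\phi_k\psi'$, where $\psi'=\sum_k\lambda_kv_k$. Put
$$e_k(s,t)=\exp\Big(-g_k\int_s^t(\mu_k-\psi(u))\,du\Big).$$
Then for $s\le t$,
$$v_k(t)=e_k(s,t)v_k(s)+\int_s^te_k(u,t)g_k\phi_k(u)\psi'(u)\,du.\tag{18}$$
Lemma 7 is the combination of the next two lemmas.

**Lemma 12.** *If $t\ge0$ and $\psi$ is nonincreasing on $[0,t]$, then (11) holds at time $t$.*

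*Proof.* Let $k<l$ and $v_k(t)>0$. By (18), $v_k>0$ on all of $[0,t]$, that is, $w_k<\psi$ there. Then (5) and (17) give
$$w_k'\ge g_l(\mu_l-w_k)(\psi-w_k)\qquad\text{on }[0,t].$$
So $w_k$ is a supersolution of the scalar equation satisfied by $w_l$. Also $w_k(0)=\mu_k(1-1/\zeta)\ge w_l(0)$. Hence $w_l(t)\le w_k(t)<\psi(t)$, which means that $v_l(t)>0$. ∎

**Lemma 13.** *The function $\psi$ is nonincreasing on $[0,\infty)$.*

*Proof.* Suppose not. Then the solution is not constant, so $v(t)\ne0$ for all $t$. Put $t_0=\inf\{t\ge0:\psi'(t)>0\}$. Then $\psi'(t_0)\ge0$, and (11) holds at $t_0$ by Lemma 12. Since $\psi$ is real-analytic, $\psi'>0$ on a maximal interval $(t_0,t_1)$ with $t_0<t_1\le\infty$.

*Case $t_1<\infty$.* Here $\sum_k\lambda_kv_k(t_1)=0$, so some entry of $v(t_1)$ is negative. Let $j$ be the largest index with $v_j(t_1)<0$. On $[t_0,t_1]$ we have
$$0\le\psi\le\psi(t_1)<w_j(t_1)<\mu_j.$$
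Write $e_k=e_k(t_0,t_1)$, and apply (17) with $\theta$ equal to the mean of $\psi$ over this interval. We get $e_k\le e_j$ for $k\le j$, and $e_k\ge e_j$ for $k\ge j$.

By (18), $v_k(t_1)>e_kv_k(t_0)$ for every $k$. In particular $v_j(t_0)<0$. We claim that
$$v_k(t_1)>e_jv_k(t_0)\qquad\text{for every }k.$$

- If $k\le j$, then $v_k(t_0)\le0$ by (11), and the claim follows from $e_k\le e_j$.
- If $k>j$ and $v_k(t_0)\ge0$, it follows from $e_k\ge e_j$.
- If $k>j$ and $v_k(t_0)<0$, it follows from $v_k(t_1)\ge0$.

Multiplying by $\lambda_k$ and summing gives $0=\psi'(t_1)>e_j\psi'(t_0)\ge0$, a contradiction.

*Case $t_1=\infty$.* Now $\psi$ increases on $[t_0,\infty)$ to its limit $\gamma<\mu_M$. By (17), $e_k(t_0,t)$ is nondecreasing in $k$. Since $\psi'(t_0)\ge0$ and $v(t_0)\ne0$, there is a first index $j$ with $v_j(t_0)>0$. By (11),
$$\sum_k\lambda_ke_k(t_0,t)v_k(t_0)\ge e_j(t_0,t)\psi'(t_0)\ge0.$$
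Monotonicity of $\psi$ also gives $e_k(u,t)\ge e^{-g_k(\mu_k-\psi(u))(t-u)}$ for $t_0\le u\le t$. So (18) implies, for $t\ge T\ge t_0$,
$$\psi'(t)\ge\int_T^t\psi'(u)\sum_k\lambda_kg_k\phi_k(u)e^{-g_k(\mu_k-\psi(u))(t-u)}\,du.$$
Integrating over $t\ge T$ gives
$$\int_T^\infty\psi'(u)\,du\ge\int_T^\infty\psi'(u)\sum_k\frac{\lambda_k\phi_k(u)}{\mu_k-\psi(u)}\,du.$$
The left side is finite and positive. By (7), the sum on the right exceeds $1$ for all $u\ge T$ once $T$ is large. This is again a contradiction. ∎

### 6.2 Proof of Proposition 11

Here $\gamma=1$ and $\phi^*=(\frac32,\frac32,2)$. Take $g=(x,\varepsilon,1)$ with $x\in\{1,2\}$, and put $a_k=1-\phi_k/\phi_k^*<1$. System (4) becomes
$$a_k'=g_k\big[-(\mu_k-1)a_k+(1-a_k)\sigma\big],\qquad\sigma=\tfrac12a_1+\tfrac74a_2+\tfrac12a_3.\tag{19}$$

First consider the reduced system in which $a_2$ is held at zero. Let $(\bar a_1,\bar a_3)$ be its solution from $(0,\frac14)$, and put $\bar\sigma=(\bar a_1+\bar a_3)/2$. Both coordinates lie in $(0,1)$ for $t>0$. The function $B=\bar a_1/(4x)+\bar a_3/2$ satisfies $B(0)=\frac18$ and
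$$B'=-\bar\sigma\Big[\tfrac14+B+\tfrac14\big(1-\tfrac1x\big)\bar a_1\Big].$$
So $B$ and $\bar\sigma$ decay exponentially. Put $I(x)=\int_0^\infty\bar\sigma\,dt$. Dividing the last equation by $\frac14+B$ and integrating gives
$$I(2)<I(1)=\log\tfrac32.$$

Choose $c$ with $I(2)<c<I(1)$, and start (4) from $z\mathbf 1$ with $z=\frac32(1+c\varepsilon)$. Then $a_1(0)=-c\varepsilon$ and $a_3(0)=\frac14-\frac34c\varepsilon$. The variable $b=-a_2/\varepsilon$ satisfies
$$b'=-2\varepsilon b-(1+\varepsilon b)\sigma,\qquad b(0)=c.$$

Let $x=1$, and choose $T$ with $\int_0^T\bar\sigma>c$. As $\varepsilon\to0$, continuous dependence gives
$$(a_1(T),b(T),a_3(T))\to\Big(\bar a_1(T),\ c-\int_0^T\bar\sigma,\ \bar a_3(T)\Big).$$
So for small $\varepsilon$ all three $a_k(T)$ are positive, that is, $\phi(T)<\phi^*$. Hence $z<\zeta(\beta)$.

Let $x=2$, and suppose that $z<\zeta(\alpha)$. Then $\phi\to\mathbf 1$, so $b$ has a first zero $\tau$. On $[0,\tau]$ we have $a_2\le0$. Thus $(a_1,a_3)$ is a subsolution of the reduced system, and it starts below $(0,\frac14)$. Kamke's theorem gives $\sigma\le\bar\sigma$ on $[0,\tau]$. There the function $y=\varepsilon^{-1}\log(1+\varepsilon b)$ satisfies
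$$y'=-\frac{2\varepsilon b}{1+\varepsilon b}-\sigma\ge-2\varepsilon y-\bar\sigma.$$
Consequently
$$0=e^{2\varepsilon\tau}y(\tau)\ge\frac{\log(1+c\varepsilon)}{\varepsilon}-\int_0^\infty e^{2\varepsilon t}\bar\sigma(t)\,dt.$$
As $\varepsilon\to0$ the right side tends to $c-I(2)>0$, a contradiction. So $\zeta(\alpha)\le z<\zeta(\beta)$ for all small $\varepsilon$.

Finally, fix such an $\varepsilon$ and an initial value strictly between $\zeta(\alpha)$ and $\zeta(\beta)$. The solution explodes for $\alpha$ and converges to $\mathbf 1$ for $\beta$. By Lemma 4(a), both facts persist when $\mu_1$ is increased slightly. ∎
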